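# Short convergence proofs for a projected gradient trust-region method for nonlinear systems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the local and global convergence theorems of Jia and Zhu for equations over a closed convex set. The local theorem concerns exact solutions of the regularized subproblem, started near a solution at which an error bound and second-order linearization estimates hold. One comparison and one inclusion of balls show that unit steps are accepted and that the iterates converge with Q-order 3/2. The global theorem concerns projected gradient steps, with bounded iterates, a Lipschitz continuous merit gradient and Jacobian errors of the order of the step. An inequality between consecutive values of the stationarity measure shows that this measure tends to zero along the whole sequence.

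*MR Subject Classification:* 90C30, 49M39.
*Keywords:* Constrained equation, trust region, Levenberg-Marquardt step, local error bound.

## §1 Introduction

We study the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ is a continuously differentiable map from an open set containing $\Omega$ into $\mathbb R^n$.

Trust-region methods that follow the projected gradient path were analysed by Toint [13], Moré [10], and Burke, Moré and Toraldo [2]. For the Levenberg-Marquardt method, Yamashita and Fukushima [14] obtained fast local convergence from an error bound, so that solutions need not be isolated. Kanzow, Yamashita and Fukushima [8] carried this over to (1). Behling and Fischer [1] and Marumo, Okuno and Takeda [9] proved quadratic convergence also when the regularization is proportional to the residual norm.

Jia and Zhu [7] combined these tools with a line search. Their main local result [7, Theorem 4.1] gives Q-order 3/2 under an error bound, when the regularized subproblem is solved exactly. It rests on five lemmas, whose proofs are largely referred to [8, 15]. Their global results [7, Theorems 3.1–3.4] concern projected gradient steps. Our purpose is to prove all these theorems more simply, with no additional hypotheses.

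The customary local proof starts from a one-step estimate and continues in three stages. It sums a series to keep the iterates in a neighborhood, shows that they form a Cauchy sequence, and compares the step length with the distance to the limit. See [8], or [6, Section 2.1] for a projected variant. We replace the three stages by the observation that certain balls centered at the iterates are nested. The acceptance of unit steps, which has a long separate proof in [7], is read off from the one-step estimate.

The comparison behind that estimate is due to [14, 8]. The nested balls are a form of Kantorovich's classical majorant principle [11], and related arguments for other Newton-type iterations appear in [4, 12]. The contribution here is the reduction of the whole local analysis to one lemma and one short induction.

The global proof in [7] uses a Cauchy decrease estimate, a lower bound for the radius, and two arguments by contradiction. We instead bound the growth of the stationarity measure in one iteration and sum the bound. This inequality, Lemma 3.2, extends an estimate for projected points from [3, 2] to points produced by backtracking. We have not met the extension elsewhere.

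Section 2 recalls the algorithm. Section 3 treats global convergence and Section 4 treats local convergence. These two sections are independent of each other.

## §2 Algorithm

Norms are Euclidean, and $B_t(x)$ is the closed ball with center $x$ and radius $t$. The solution set $X^*$ of (1) is closed. Put

$$f(x)=\tfrac12\|F(x)\|^2,\qquad F_k=F(x_k),\qquad J_k=F'(x_k),\qquad g_k=\nabla f(x_k)=J_k^TF_k .$$

Given an approximation $H_k$ of $J_k$ and a constant $\mu>0$, the regularized subproblem is

$$\min\ q_k(d)=\tfrac12\|F_k+H_kd\|^2+\lambda_k\|d\|^2\quad\text{s.t. } x_k+d\in\Omega, \tag{2}$$

where $\lambda_k=\min\{1,\mu\|F_k\|\}$. It has a unique solution when $F_k\ne0$.

The *projected gradient* $\nabla_\Omega f(x)$ is the projection of $-\nabla f(x)$ onto the tangent cone of $\Omega$ at $x$. Since this cone is closed and convex, $v=\nabla_\Omega f(x)$ satisfies $\|v\|^2=-\nabla f(x)^Tv$. It vanishes exactly when $x$ is *stationary*, that is, when $\nabla f(x)^T(z-x)\ge0$ for all $z\in\Omega$.

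With $P$ the projection onto $\Omega$, the projected gradient path is

$$d_k(\xi)=P(x_k-\xi g_k)-x_k,\qquad \xi>0. \tag{3}$$

The following facts are classical [3, 5, 13]. They are needed only in Section 3.

**Lemma 2.1.** *Let $d=d_k(\xi)$ and $d'=d_k(\xi')$.*

(1) *$(g_k+d/\xi)^T(z-x_k-d)\ge0$ for all $z\in\Omega$.*

(2) *$-g_k^Td\ge\|d\|^2/\xi$, and $d\neq0$ unless $x_k$ is stationary.*

(3) *$\|d'\|\le\max\{1,\xi'/\xi\}\,\|d\|$.*

*Proof.* Part (1) is the optimality condition for the projection. Part (2) follows from it by putting $z=x_k$, and by considering the case $d=0$. Adding part (1) for $d$ at $z=x_k+d'$ to part (1) for $d'$ at $z=x_k+d$ gives $(d/\xi-d'/\xi')^T(d'-d)\ge0$. By the Cauchy-Schwarz inequality,

$$\big(\|d\|/\xi-\|d'\|/\xi'\big)\big(\|d'\|-\|d\|\big)\ge0,$$

which gives part (3). □

Fix $0<\mu_0<\frac12$, $0<\mu_1<\mu_2$ and $\gamma_1,\gamma_2,\gamma_3>0$. For a radius $\Delta_k>0$, the parameter $\xi_k>0$ must satisfy

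$$q_k(d_k(\xi_k))-q_k(0)\le\mu_0\,g_k^Td_k(\xi_k),\qquad \|d_k(\xi_k)\|\le\mu_2\Delta_k, \tag{4}$$

and

$$\xi_k\ge\gamma_1\quad\text{or}\quad\xi_k\ge\gamma_2\bar\xi_k, \tag{5}$$

where $\bar\xi_k>0$ is a number such that

$$q_k(d_k(\bar\xi_k))-q_k(0)\ge(1-\mu_0)\,g_k^Td_k(\bar\xi_k)\quad\text{or}\quad\|d_k(\bar\xi_k)\|\ge\mu_1\Delta_k. \tag{6}$$

Set $\hat\xi_k=\min\{\xi_k,\gamma_3\}$. The *Cauchy point* is $x_k^{\rm C}=x_k+d_k(\hat\xi_k)$.

**Initialization step**

Take $\beta\in(0,\frac12)$, $\omega,\nu,\eta\in(0,1)$, $0<\Delta_0<\Delta_{\max}$, $x_0\in\Omega$ and a matrix $H_0$. Set $k=0$.

**Main step**

1. Stop if $\nabla_\Omega f(x_k)=0$.

2. Compute the direction $d_k$. In Section 3 it is $d_k(\hat\xi_k)$. In Section 4 it is the solution of (2).

3. Let $\alpha_k$ be the first number $\alpha$ among $1,\omega,\omega^2,\dots$ with
$$f(x_k+\alpha d_k)\le f(x_k)+\alpha\beta g_k^Td_k, \tag{7}$$
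and set $x_{k+1}=x_k+\alpha_kd_k$.

4. Form the ratio
$$\rho_k=\frac{f(x_k)-f(x_{k+1})}{q_k(0)-q_k(\alpha_kd_k)} .$$
Choose $\Delta_{k+1}\in[\nu\Delta_k,\Delta_{\max}]$, with $\Delta_{k+1}\ge\Delta_k$ if $\rho_k\ge\eta$.

5. Choose $H_{k+1}$, increase $k$ by one and return to step 1.

**Remark.** The two choices in step 2 are those made in Sections 3 and 4 of [7]. In particular, no superlinear rate is asserted for the direction $d_k(\hat\xi_k)$. Step 4 includes the three-interval rule of [7], with $\nu=\gamma_1$ and $\eta=\eta_2$. A positive stopping tolerance would only truncate the sequence.

## §3 Global convergence analysis

In this section $d_k=d_k(\hat\xi_k)$, and we suppose that the algorithm does not stop. The hypotheses are those of [7, Theorems 3.1–3.4].

**Assumption 1.** The sequence $\{x_k\}$ is bounded, and $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

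**Assumption 2.** There is $\epsilon_0>0$ such that $\|J_k-H_k\|\le\epsilon_0\|d\|$ for $d=d_k$, and also for $d=d_k(\bar\xi_k)$ whenever $\bar\xi_k$ is used in (5).

Define

$$\pi_k=\frac{\|d_k\|}{\hat\xi_k},\qquad s_k=-g_k^Td_k,\qquad w_k=g_k+\frac{d_k}{\hat\xi_k}.$$

Lemma 2.1 and (4) give

$$s_k\ge\frac{\|d_k\|^2}{\hat\xi_k}=\pi_k\|d_k\|>0,\qquad\|d_k\|\le\mu_2\Delta_k. \tag{8}$$

By Assumptions 1 and 2, the sequences $F_k$, $J_k$ and $H_k$ are bounded. Hence there is $M\ge L$ such that

$$|q_k(d)-q_k(0)-g_k^Td|=\big|F_k^T(H_k-J_k)d+\tfrac12\|H_kd\|^2+\lambda_k\|d\|^2\big|\le M\|d\|^2 \tag{9}$$

for the vectors $d$ named in Assumption 2. Put

$$c=\min\Big\{\gamma_1,\ \gamma_3,\ \frac{\gamma_2\mu_0}{M},\ \frac{1-\eta}{2M}\Big\},\qquad\kappa=\mu_1\min\{1,\gamma_2\}.$$

**Lemma 3.1.** *Under Assumptions 1 and 2 the following hold.*

(1) *$\sum_k\pi_k\|d_k\|<\infty$ and $d_k\to0$.*

(2) *If $\alpha_k<1$, then $s_k\le L\|d_k\|^2$.*

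(3) *If $\hat\xi_k<c$, then $\Delta_{k+1}\ge\Delta_k$ and $\|d_k\|\ge\kappa\Delta_k$.*

*Proof.* For $0<\alpha\le1$, Assumption 1 gives

$$|f(x_k+\alpha d_k)-f(x_k)+\alpha s_k|\le\tfrac L2\alpha^2\|d_k\|^2. \tag{10}$$

Since $\beta<\frac12$, a value $\alpha$ that violates (7) satisfies $s_k<L\alpha\|d_k\|^2$, and then $L\alpha\hat\xi_k>1$ by (8). This proves part (2). It also shows that $\alpha_k\ge\min\{1,\omega/(L\gamma_3)\}$. Summing (7), and using (8) and $f\ge0$, we get $\sum_k\pi_k\|d_k\|<\infty$. As $\|d_k\|^2\le\gamma_3\pi_k\|d_k\|$, part (1) follows.

Let $\hat\xi_k<c$ and $t=M\hat\xi_k$. Then $L\hat\xi_k<1$, so $\alpha_k=1$. By (8)–(10), the numerator and the denominator of $\rho_k$ are both within $ts_k$ of $s_k$. Thus $\rho_k\ge(1-t)/(1+t)\ge1-2t>\eta$, and $\Delta_{k+1}\ge\Delta_k$.

Moreover $\xi_k=\hat\xi_k<\gamma_1$, so (5) gives $\bar\xi_k\le\xi_k/\gamma_2<\mu_0/M$. For $\bar d=d_k(\bar\xi_k)$, inequality (9) and Lemma 2.1(2) yield

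$$q_k(\bar d)-q_k(0)\le(1-M\bar\xi_k)\,g_k^T\bar d<(1-\mu_0)\,g_k^T\bar d .$$

Therefore (6) forces $\|\bar d\|\ge\mu_1\Delta_k$, and Lemma 2.1(3) gives $\|d_k\|\ge\kappa\Delta_k$. □

Because $\hat\xi_k$ varies, $\pi_k$ is not a fixed continuous function of $x_k$. The passage from a lower limit to a limit therefore needs a comparison of different iterations, which the proof of [7, Theorem 3.2] does not spell out. The next lemma provides one.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold and put $C=L(1+\mu_2/(\kappa\nu))$. If $\hat\xi_{k+1}<c$, then*

$$\pi_{k+1}\le\pi_k+C\|d_k\|.$$

*Proof.* Apply Lemma 2.1(1) with $d=d_k$ and $z=x_{k+1}+d_{k+1}$. Here $z-x_k-d_k=d_{k+1}-(1-\alpha_k)d_k$, so

$$w_k^Td_{k+1}\ge(1-\alpha_k)w_k^Td_k\ge-(1-\alpha_k)s_k\ge-L\|d_k\|^2,$$

where the last step is Lemma 3.1(2). Since $\|g_{k+1}-w_k\|\le\pi_k+L\|d_k\|$, it follows from (8) that

$$\pi_{k+1}\|d_{k+1}\|\le-g_{k+1}^Td_{k+1}\le(\pi_k+L\|d_k\|)\|d_{k+1}\|+L\|d_k\|^2 .$$

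Divide by $\|d_{k+1}\|$ and use $\|d_{k+1}\|\ge\kappa\Delta_{k+1}\ge\kappa\nu\Delta_k\ge\kappa\nu\|d_k\|/\mu_2$. □

The following statement contains Theorems 3.1–3.4 of [7].

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let the algorithm with $d_k=d_k(\hat\xi_k)$ generate an infinite sequence. Then*

$$\lim_{k\to\infty}\frac{\|d_k\|}{\hat\xi_k}=0,\qquad\lim_{k\to\infty}\|d_k\|=0,\qquad\lim_{k\to\infty}\|\nabla_\Omega f(x_k^{\rm C})\|=0 .$$

*If $x_k\to\tilde x$ along a subsequence, then $x_k^{\rm C}\to\tilde x$ along it, and $\tilde x$ is stationary.*

*Proof.* We already know that $d_k\to0$. Call $k$ *long* if $\hat\xi_k\ge c$. There are infinitely many long indices. Otherwise Lemma 3.1(3) would give $\|d_k\|\ge\kappa\Delta_k\ge\kappa\Delta_{k_0}>0$ for all $k$ beyond some $k_0$.

Write $b_k=\pi_k\|d_k\|$. If $k$ is long, then $\pi_k^2\le b_k/c$. If $k+1$ is not long, squaring the inequality of Lemma 3.2 gives $\pi_{k+1}^2\le\pi_k^2+C'b_k$, with $C'=2C+C^2\gamma_3$. Hence, if $j$ is the last long index not exceeding $k$,

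$$\pi_k^2\le\Big(\frac1c+C'\Big)\sum_{i\ge j}b_i .$$

The series converges and $j\to\infty$ with $k$, so $\pi_k\to0$.

By Lemma 2.1(1), $w_k^T(z-x_k^{\rm C})\ge0$ for all $z\in\Omega$. In particular $w_k^Tv\ge0$ for the tangent vector $v=\nabla_\Omega f(x_k^{\rm C})$, and so

$$\|v\|^2\le(w_k-\nabla f(x_k^{\rm C}))^Tv\le(\pi_k+L\|d_k\|)\|v\| .$$

This proves the third limit. Finally, if $x_k\to\tilde x$ along a subsequence, then $x_k^{\rm C}\to\tilde x$ and $w_k\to\nabla f(\tilde x)$ along it. Passing to the limit in $w_k^T(z-x_k^{\rm C})\ge0$ shows that $\tilde x$ is stationary. □

## §4 Properties of the local convergence

From now on $d_k$ is the solution of (2), and $e_k=\operatorname{dist}(x_k,X^*)$. If some $x_k$ solves (1), we extend the sequence by $d_j=0$ and $\alpha_j=1$ for $j\ge k$. The only hypothesis is the following one, which merges Assumptions 2 and 3 of [7, Section 4].

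**Assumption 3.** There are $x^*\in X^*$ and $\delta,\tau,\tau_1,\tau_2>0$ such that, for every $x\in B_\delta(x^*)\cap\Omega$ and every iterate $x_k\in B_\delta(x^*)$,

$$\tau_1\operatorname{dist}(x,X^*)\le\|F(x)\|, \tag{11}$$

$$\|F(x)-F_k-J_k(x-x_k)\|\le\tau_2\|x-x_k\|^2,\qquad\|(H_k-J_k)(x-x_k)\|\le\tau\|x-x_k\|^2. \tag{12}$$

Let $L_1>0$ be a Lipschitz constant of $F$ on the compact convex set $B_\delta(x^*)\cap\Omega$. Put $\sigma=\tau+\tau_2$, $\theta=\frac12-\beta$, $a=\min\{1/\delta,\mu\tau_1\}$ and

$$\tau_3=\Big(1+\frac{\sigma^2\delta}{2a}\Big)^{1/2},\qquad\tau_4=\tau_3\sqrt{2\mu L_1}+\sigma\tau_3^2\sqrt\delta,\qquad\tau_5=\frac{\tau_4}{\theta\tau_1}.$$

**Lemma 4.1.** *Let Assumption 3 hold and $x_k\in B_{\delta/2}(x^*)$.*

(1) *$\|d_k\|\le\tau_3e_k$.*

(2) *If also $x_k+d_k\in B_\delta(x^*)$ and $\tau_5^2e_k\le1$, then the algorithm stops at $x_k$ only if $x_k\in X^*$, and*

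$$\alpha_k=1,\qquad e_{k+1}\le\tau_5e_k^{3/2}.$$

*Proof.* We may suppose $e_k>0$. For any $y\in X^*\cap B_\delta(x^*)$, the inequality $q_k(d_k)\le q_k(y-x_k)$ and (12) give

$$\|F_k+H_kd_k\|^2+2\lambda_k\|d_k\|^2\le\sigma^2\|y-x_k\|^4+2\lambda_k\|y-x_k\|^2. \tag{13}$$

Take for $y$ a solution nearest to $x_k$. It lies in $B_\delta(x^*)$ because $e_k\le\delta/2$. By (11) and the choice of $L_1$, we have $ae_k\le\lambda_k\le\mu L_1e_k$. So the right side of (13) is at most $2\tau_3^2\lambda_ke_k^2$. The two terms on the left now give part (1) and $\|F_k+H_kd_k\|\le\tau_3\sqrt{2\mu L_1}\,e_k^{3/2}$. Hence

$$R_k:=\|F_k+H_kd_k\|+\sigma\|d_k\|^2\le\tau_4e_k^{3/2}. \tag{14}$$

Under the hypotheses of part (2), both $\|F_k+J_kd_k\|$ and $\|F(x_k+d_k)\|$ are at most $R_k$, by (12). Also $R_k\le\theta\tau_1e_k\le\theta\|F_k\|$. Consequently

$$\big|g_k^Td_k+\|F_k\|^2\big|=|F_k^T(F_k+J_kd_k)|\le\theta\|F_k\|^2 .$$

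In particular $g_k^Td_k<0$, so $x_k$ is not stationary, and

$$f(x_k)+\beta g_k^Td_k\ge\theta(1-\beta)\|F_k\|^2\ge\tfrac12\theta^2\|F_k\|^2\ge f(x_k+d_k).$$

Thus $\alpha_k=1$. By (11) and (14), $e_{k+1}\le R_k/\tau_1\le\tau_5e_k^{3/2}$. □

We can now prove the main theorem. As in [7, (33)], let

$$r=\min\Big\{\frac{\delta}{2(1+6\tau_3)},\ \frac{2}{3\tau_5^2}\Big\}. \tag{15}$$

**Theorem 4.1.** *Let Assumption 3 hold, let each $d_k$ solve (2), and let $x_0\in B_r(x^*)\cap\Omega$. Then $\alpha_k=1$ for all $k$, the iterates remain in $B_{\delta/2}(x^*)$ and converge to a solution $\bar x$ of (1), and*

$$\|x_{k+1}-\bar x\|\le6\tau_3\tau_5\,\|x_k-\bar x\|^{3/2}\qquad\text{for all }k\ge0 .$$

*Proof.* Let $D_k$ be the closed ball with center $x_k$ and radius $6\tau_3e_k$. We show by induction that

$$D_k\subseteq B_{\delta/2}(x^*)\quad\text{and}\quad e_k\le r .$$

For $k=0$ this follows from $e_0\le\|x_0-x^*\|\le r$ and (15). Suppose that it holds for $k$. Lemma 4.1(1) puts $x_k+d_k$ in $D_k$, and $\tau_5^2e_k\le\frac23<(\frac56)^2$. By Lemma 4.1(2), $\alpha_k=1$ and $e_{k+1}\le\tau_5e_k^{3/2}\le\frac56e_k$. Therefore

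$$\|x_{k+1}-x_k\|+6\tau_3e_{k+1}\le\tau_3e_k+5\tau_3e_k=6\tau_3e_k,$$

which says that $D_{k+1}\subseteq D_k$. This completes the induction.

The nested closed balls $D_k$ have a common point $\bar x$, and $\|x_k-\bar x\|\le6\tau_3e_k\to0$. As $X^*$ is closed, $\bar x\in X^*$. Thus $e_k\le\|x_k-\bar x\|$, and

$$\|x_{k+1}-\bar x\|\le6\tau_3e_{k+1}\le6\tau_3\tau_5e_k^{3/2}\le6\tau_3\tau_5\|x_k-\bar x\|^{3/2}.\qquad□$$

**Remark.** In [7], the numbers $\tau_3$ and $\tau_5$ are unspecified constants for which $\|d_k\|\le\tau_3e_k$ and $e_{k+1}\le\tau_5e_k^{3/2}$ hold for iterates in $B_{\delta/2}(x^*)$. There $x_0$ is also assumed close enough to $x^*$ for all steps to be unit steps. Under that assumption, the induction above uses only these two inequalities, so it applies to every such pair of constants. With our explicit constants the assumption is unnecessary.

The conclusion of [7, Lemma 4.2] on the radius also follows, without second derivatives. If no iterate solves (1), then $q_k(d_k)$ and $f(x_{k+1})$ are $O(e_k^3)$ by (13) and (14), whereas $q_k(0)=f(x_k)\ge\frac12\tau_1^2e_k^2$. Hence $\rho_k\to1$, and $\Delta_k$ is eventually nondecreasing.

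Finally, a second use of (13) raises the order to two. This is not needed for Theorem 4.1, and we claim neither the rate nor the idea of the second comparison as new; see [1, 9].

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, $\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^2)$.*

*Proof.* We may suppose $e_k>0$ for all $k$. In (13), take for $y$ a solution nearest to $x_{k+1}$, which again lies in $B_\delta(x^*)$. Then $\|y-x_k\|\le\|d_k\|+e_{k+1}=O(e_k)$ and $\lambda_k=O(e_k)$, so

$$\|F_k+H_kd_k\|^2\le\sigma^2\|y-x_k\|^4+2\lambda_ke_{k+1}(2\|d_k\|+e_{k+1})=O(e_k^4+e_k^2e_{k+1}).$$

Since $\tau_1e_{k+1}\le R_k=\|F_k+H_kd_k\|+O(e_k^2)$, the ratio $t_k=e_{k+1}/e_k^2$ satisfies $t_k^2=O(1+t_k)$ and is therefore bounded. The claim follows from $e_k\le\|x_k-\bar x\|\le6\tau_3e_k$. □
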